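# The Memorization Cost of Derandomizing Multi-Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-optimal algorithms for learning from $k$ distributions output randomized predictors whose size is nearly independent of $k$. When the distributions agree on the labels, these predictors can be made deterministic at almost no cost in samples or time, but the known method stores a large table of training points. We ask how much a deterministic classifier has to remember. For a class of $2^d$ hypotheses, excess error $\varepsilon$ and a budget of $N$ samples, the answer is
$$(1+o(1))\,k\log_2\min\Big\{1/\varepsilon,\ \sqrt{dk/(N\varepsilon^2)}\Big\}$$
bits, in the polynomial regime where $k\gg d/\varepsilon^2$ and $k/\varepsilon^2\ll N\ll dk/\varepsilon^2$. The lower bound holds for every representation of the classifier, even though a valid $d$-bit classifier always exists. The upper bound uses Harris' correlation inequality. We also replace the table by $\tilde O(k)$ bits in polynomial time, and show that $k^{1-\Omega(1)}$ bits cannot be achieved in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

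## 1 Introduction

In multi-distribution learning, a learner samples adaptively from $k$ unknown distributions $\mathcal P=\{\mathcal D_1,\dots,\mathcal D_k\}$ over $\mathcal X\times\{-1,1\}$. Given a benchmark class $\mathcal H$, it should return a classifier $f$ with
$$\operatorname{er}_{\mathcal P}(f):=\max_i\operatorname{er}_{\mathcal D_i}(f)\le \mathrm{OPT}+\varepsilon,\qquad \mathrm{OPT}:=\min_{h\in\mathcal H}\operatorname{er}_{\mathcal P}(h),\tag{1}$$
where $\operatorname{er}_{\mathcal D}(f)=\Pr_{(x,y)\sim\mathcal D}[f(x)\ne y]$. The model is due to Haghtalab, Jordan and Zhao (2022), and extends the collaborative learning of Blum et al. (2017).

Throughout, $k\ge2$, the domain $\mathcal X$ is finite, and $|\mathcal H|\le 2^d$. By the Sauer–Shelah lemma, $d$ can be taken to be the VC dimension times $O(\log|\mathcal X|)$. We write $\log$ for $\log_2$ and $\delta$ for the failure probability, and $\tilde O$ suppresses factors polylogarithmic in $kd|\mathcal X|/(\varepsilon\delta)$.

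When $\mathrm{OPT}=0$, a majority vote of polylogarithmically many hypotheses attains near-optimal sample complexity (Chen, Zhang and Zhou, 2018; Nguyen and Zakynthinou, 2018). In the agnostic case, Zhang et al. (2024) achieve the near-optimal bound $\tilde O((d+k)/\varepsilon^2)$; see also Peng (2024). Their output is a uniform mixture $F$ of $O(\log(k/\delta)/\varepsilon^2)$ hypotheses, and it satisfies (1) only for the averaged error $\operatorname{er}_{\mathcal D_i}(F)=\mathbb E_{f\sim F}\operatorname{er}_{\mathcal D_i}(f)$.

Larsen, Montasser and Zhivotovskiy (2024) proved that removing this randomness is NP-hard in general. They also removed it efficiently for *label-consistent* distributions, meaning that all $\mathcal D_i$ share the same conditional law of $y$ given $x$. Their classifier looks $x$ up in a table of frequent training points, and rounds $F$ with a hash function if $x$ is absent. The mixture occupies $\tilde O(d/\varepsilon^2)$ bits, but the table can have $k/\varepsilon^2$ entries. With many data sources, almost the whole classifier is memorized data. We ask whether this is necessary.

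An example shows where a cost could arise. Suppose that all hypotheses are constant on some region, and that $F$ predicts $1$ there with probability $p$. Consider a distribution with half its mass on one positive point $z$ of the region, and the other half spread thinly over negative points of the region. Every hypothesis has error $1/2$. Rounding $F$ by hashing gives error about $(1+p)/2$, unless $z$ happens to be rounded to $1$. With $k$ such distributions, only a $p^k$ fraction of hash functions work, and naming one takes about $k\log(1/p)$ bits.

In this example the learner could simply be constant on the region. We show that on a suitable class it cannot escape without many more samples.

### Our contributions

A *deterministic learner* may toss coins during training, but outputs a function $f:\mathcal X\to\{-1,1\}$. It has *size* $s$ if all its outputs lie in a family of at most $2^s$ functions. The family may depend on $\mathcal X,\mathcal H,k,\varepsilon,\delta$, but not on $\mathcal P$. Our first result is an unconditional lower bound on the size.

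**Theorem 1.** *There is a constant $c>0$ such that the following holds. Let $d\ge2\log k$, and let $Q$ be an integer with $2\le Q\le c\min\{1/\varepsilon,k\}/\log^4k$. There is a class $\mathcal H$ with $|\mathcal H|\le2^d$, on a domain of size $\mathrm{poly}(k,d,1/\varepsilon)$, with the following property. If a deterministic learner draws at most*
$$\frac{c\,dk}{Q^2\varepsilon^2\log^7k}$$
*samples and satisfies (1) with probability $2/3$ for every label-consistent $\mathcal P$, then its size is at least $k\log Q$.*

The hard instances have noiseless labels. The bound remains true if the learner is told the label of every point.

Our second result is a matching black-box derandomization. It stores no training points.

**Theorem 2.** *Let $\mathcal P$ be label-consistent, let $F$ be a distribution over classifiers, and let $q\ge2$ be an integer. Algorithm 1 draws $O(k\log^2(k/(\varepsilon\delta))/\varepsilon^2)$ samples. With probability $1-\delta$ it returns a deterministic $f$ with*
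$$\operatorname{er}_{\mathcal D_i}(f)\le\operatorname{er}_{\mathcal D_i}(F)+\varepsilon/2+1/(2q)\quad\text{for all }i.$$
*The term $1/(2q)$ is absent if $F$ is a uniform mixture of $q$ classifiers. The output is determined by $F$ and $k\log(8q)+O(\log(kq|\mathcal X|/\delta))$ further bits.*

*Consequently, (1) is achieved for label-consistent $\mathcal P$ by deterministic learners with:*

*(a) $\tilde O((d+k)/\varepsilon^2)$ samples and size $k\log(1/\varepsilon)+O(k)+\tilde O(d/\varepsilon^2)$;*

*(b) $\tilde O\big((d+k)/\varepsilon^2+dk/(q\varepsilon)^2\big)$ samples and size $k\log q+O(k)+\tilde O(qd)$, for any $2\le q\le1/\varepsilon$.*

The two theorems agree in the leading constant.

**Corollary 3.** *Let $d$, $1/\varepsilon$ and $N$ be fixed positive powers of $k$, with $d/\varepsilon^2=o(k)$, $k/\varepsilon^2=o(N)$ and $N=o(dk/\varepsilon^2)$. Consider deterministic learners for label-consistent distributions that use $N$ samples and succeed with probability $2/3$. Their optimal size, in the worst case over $|\mathcal H|\le2^d$ and $|\mathcal X|\le k^{\log k}$, is*
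$$(1+o(1))\,k\log q^*,\qquad q^*=\min\Big\{1/\varepsilon,\ \sqrt{dk/(N\varepsilon^2)}\Big\}.$$

Indeed, $q^*$ is a positive power of $k$. Apply Theorem 1 with $Q=q^*/\mathrm{polylog}(k)$, and Theorem 2(b) with $q=q^*\,\mathrm{polylog}(k)$. If this $q$ exceeds $1/\varepsilon$, use Theorem 2(a) instead.

Algorithm 1 searches an exponentially long list. At the price of logarithmic factors in the size, it can be replaced by an efficient algorithm. For efficient learners, moreover, even unlimited data does not reduce the exponent of $k$.

**Theorem 4.** *(a) Let $\mathcal P$ be label-consistent, and suppose we have an oracle for $x\mapsto\Pr_{h\sim F}[h(x)=1]$. With $\tilde O(k/\varepsilon^2)$ samples and time $\mathrm{poly}(k,1/\varepsilon,\log(|\mathcal X|/\delta))$, one can find, with probability $1-\delta$, a deterministic $f$ with $\operatorname{er}_{\mathcal D_i}(f)\le\operatorname{er}_{\mathcal D_i}(F)+\varepsilon$ for all $i$. It takes $\tilde O(k)$ bits beyond $F$, and is evaluated with one oracle call and $\tilde O(k)$ time.*

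*(b) Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and fix $\eta>0$ and $\varepsilon=1/1000$. No deterministic learner with training and evaluation time $\mathrm{poly}(k,d,|\mathcal X|)$ achieves (1) with probability $2/3$ on label-consistent distributions using descriptions of $k^{1-\eta}\mathrm{poly}(d,\log|\mathcal X|)$ bits. This holds for a class with efficient empirical risk minimization, even if $\mathcal P$ is given explicitly.*

**Discussion of implications.** For large $k$, a predictor can have any two of three properties: it can be deterministic, sample-efficient, or small. Mixtures give up the first. Empirical minimization of the worst-case error gives up the second, since it outputs $d$ bits but uses $\tilde O(dk/\varepsilon^2)$ samples. Derandomization gives up the third. Theorem 1 shows that one of them must be given up. Its proof also shows that the output carries $\Omega(k\log Q)$ bits of mutual information about features of the data that affect the error of no hypothesis.

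Rounding stochastic classifiers by hashing goes back to Cotter, Gupta and Narasimhan (2019). Noarov and Roth (2026) derandomize multicalibration at the optimal sample complexity, using confidence intervals at frequent points. Lu, Noarov and Roth (2026) show that determinism costs samples in calibrated multiaccuracy. Our question concerns the size of the output instead.

Brown et al. (2021) and Feldman, Kornowski and Lyu (2025) exhibit tasks on which accurate learning requires memorization, and more data reduces it. In our setting it is determinism that creates the need to memorize, since a small randomized predictor is learnable from the same data.

Two gaps remain. Theorem 1 requires $\varepsilon\le1/\mathrm{polylog}(k)$, and we do not know whether the constant in Corollary 3 is attainable in polynomial time.

## 2 Necessity of memorization

We hide a signal in one of many distributions, as in the lower bound of Zhang et al. (2024) for proper learners. A learner with few samples cannot locate the signal and must hedge between many candidates. Further distributions turn this hedging into regions on which the classifier predicts $1$ with small but positive frequency. We then place the example from the introduction in those regions.

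**Types.** Let $V$ be a finite set of *types*, containing a special type $\bot$, and let $\mathcal X=V\times[U]\times\{-1,1\}$. Draw $\sigma:V\times[U]\to\{-1,1\}$ uniformly at random, and give the point $(v,r,b)$ the label $b\,\sigma(v,r)$. Each type has $U$ points of each label. Write $[v,y]$ for the uniform distribution over the labeled points of type $v$ and label $y$. All our distributions respect this labeling, so they are label-consistent.

The *profile* $a_f(v)$ of a classifier $f$ is the fraction of the $2U$ points of type $v$ on which $f=1$. It does not depend on $\sigma$. Call $f$ *plain* if it is constant on each type and equals $-1$ on $\bot$. All hypotheses will be plain.

Call $\sigma$ *typical* for $f$ if, for every $v$, the errors of $f$ on $[v,-1]$ and $[v,1]$ are within $\varepsilon$ of $a_f(v)$ and $1-a_f(v)$, respectively. Each of these errors is an average of $U$ independent indicators with the stated mean. For fixed $f$, Hoeffding's inequality therefore gives
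$$\Pr[\sigma\text{ is not typical for }f]\le4|V|e^{-2U\varepsilon^2}.\tag{2}$$

**Constraints and probes.** Let $g(a)=c_0+\sum_{v\ne\bot}c_va(v)$, where $|c_0|+\sum_v|c_v|\le4$. The constraint $g(a)\le0$ is represented by the distribution
$$\mathcal D_g=\sum_{v\ne\bot}\frac{|c_v|}{16}[v,-\operatorname{sign}c_v]+m_+[\bot,1]+m_-[\bot,-1],\qquad m_+=\frac14+\frac{c_0-\sum_{v:c_v<0}|c_v|}{16},$$
where $m_-$ is the remaining mass. The bound on the coefficients gives $0\le m_+\le m_-$.

For a point $z$ of type $v$ and label $1$, the *probe* with *anchor* $z$ is
$$\tfrac1{16}\delta_{(z,1)}+\tfrac1{16}[v,-1]+\tfrac3{16}[\bot,1]+\tfrac{11}{16}[\bot,-1].$$
A plain $h$ has error $1/4+g(a_h)/16$ on $\mathcal D_g$, and error $1/4$ on every probe. Put $\xi=32\varepsilon$.

**Lemma 5.** *Suppose $\sigma$ is typical for $f$ and $\operatorname{er}_{\mathcal P}(f)\le1/4+\varepsilon$. If $\mathcal D_g\in\mathcal P$, then $g(a_f)\le\xi$. If $\mathcal P$ contains a probe whose anchor $z$ has type $v$, and $a_f(v)>\xi$, then $f(z)=1$.*

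*Proof.* The error on $\mathcal D_g$ is within $\varepsilon$ of $1/4+g(a_f)/16+(m_--m_+)a_f(\bot)$, and the last term is nonnegative. If $f(z)=-1$, the error on the probe is likewise at least $1/4+a_f(v)/16-\varepsilon$. ∎

**The hard instance.** Set
$$\lambda=\lceil\log k\rceil,\quad R=96Q\lambda^2,\quad\tau=\frac1{4R},\quad\beta=128R\varepsilon,\quad d'=\lfloor d/2\rfloor,$$
and let $M$ be the largest power of two not exceeding $k/(7\lambda^3)$. For small enough $c$, the assumptions of Theorem 1 imply
$$\xi\le\tau/4,\qquad\beta\le1/4,\qquad R\lambda\le k/\lambda,\qquad16Q\le k,\qquad M,d'\ge100.$$
Besides $\bot$, there are three groups of types.

- *Nodes* of a complete binary tree with leaf set $[M]$. There are at most $k$ nodes, and a root-to-leaf path has at most $\lambda$ of them.
- *Markers*, forming a set $W$ of size $R\lambda$. Each node $u$ owns a set $W_u$ of at most $2\lambda^2$ markers, such that any $R$ nodes together own at least $(1-1/\lambda)|W|$ markers. Such sets exist: if each node makes $2\lambda^2$ independent uniform choices, the failure probability is at most $k^R2^{R\lambda}(1-1/\lambda)^{2R\lambda^2}\le(4/e^2)^{R\lambda}<1$.
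- *Code positions* $t\in[\ell]$, where $\ell=10^5d'^3$. Fix $\Theta\subseteq\{-1,1\}^\ell$ of size $2^{d'}$ with $\langle\theta,\theta'\rangle\le\ell/(100d')$ for distinct words. A random code fails with probability at most $4^{d'}e^{-5d'}<1$.

For a leaf $j$ and $\theta\in\Theta$, the plain hypothesis $h_{j,\theta}$ equals $1$ on the nodes of the path to $j$ and on the markers they own. It equals $\theta_t$ on position $t$, and $-1$ elsewhere. These $M2^{d'}\le2^d$ hypotheses form $\mathcal H$. All their profiles satisfy
$$\begin{aligned}
&1-a(\text{root})\le0,\\
&a(u)-a(u')-a(u'')\le0&&\text{for each node }u\text{ with children }u',u'',\\
&a(u)-a(w)\le0&&\text{for each node }u\text{ and }w\in W_u,\\
&\tfrac1{|W|}\textstyle\sum_{w\in W}a(w)-\gamma\le0,&&\text{where }\gamma=2\lambda^2/R=1/(48Q).
\end{aligned}\tag{3}$$

Draw a leaf $J$ and a word $\theta$ uniformly at random, independently of $\sigma$. The instance $\mathcal P$ consists of the following.

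1. The distribution $\mathcal D_g$ for each constraint in (3).
2. For each leaf $j$, the distribution
$$\mathcal L_j=\tfrac14\mathcal C_j+\tfrac\beta8[j,-1]+\tfrac18[\bot,1]+\tfrac{5-\beta}8[\bot,-1].$$
Here $\mathcal C_j$ picks a uniform position $t$ and a label $y$, and then samples from $[t,y]$. The label has mean $\beta\theta_t$ if $j=J$, and mean $0$ otherwise.
3. For each marker $w$, a total of $m=\lfloor(k-k/\lambda)/|W|\rfloor$ probes, with independent uniform anchors among the positive points of type $w$.

The first two groups contain at most $7M\lambda^2\le k/\lambda$ distributions. We pad to exactly $k$ with copies of the first constraint. The hypothesis $h_{J,\theta}$ has error exactly $1/4$ on every $\mathcal L_j$, so $\mathrm{OPT}\le1/4$. We choose $U=\mathrm{poly}(k,d,1/\varepsilon)$ so that (2) is at most $(2Q)^{-k}$.

Let $\omega$ denote $\sigma$ together with the anchors. Call a profile $a$ *spread* if every left-hand side in (3) is at most $\xi$, and $a(j)<\tau$ for every leaf $j$. For a classifier $f$, let $B_f$ be the event, determined by $\omega$, that one of the following holds:

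- $\sigma$ is not typical for $f$;
- $a_f$ is spread, and $f=1$ on every anchor whose type $w$ has $a_f(w)>\xi$.

The first of the next two lemmas says that a fixed classifier almost never succeeds by hedging. The second says that the learner has to hedge.

**Lemma 6.** *For every fixed $f$, we have $\Pr[B_f]\le2(2Q)^{-k}$. If $f$ is constant on each type, then $B_f$ is empty.*

**Lemma 7.** *Let $n_0=\lfloor d'/\beta^2\rfloor$. An algorithm that knows $\omega$ and draws at most $Mn_0/100$ samples guesses $J$ with probability at most $1/6$.*

*Proof of Theorem 1.* We have $Mn_0=\Omega(dk/(Q^2\varepsilon^2\lambda^7))$, so Lemma 7 applies to the learner when $c$ is small. Suppose its output $\hat f$ satisfies (1) and $B_{\hat f}$ does not occur.

Then $\sigma$ is typical for $\hat f$. By Lemma 5, $a_{\hat f}$ satisfies (3) up to $\xi$, and $\hat f=1$ on every anchor whose type has profile above $\xi$. Hence $a_{\hat f}$ is not spread, so some leaf has $a_{\hat f}(j)\ge\tau$.

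For $j\ne J$, the error on $\mathcal L_j$ is at least $1/4+\beta a_{\hat f}(j)/8-\varepsilon$. This forces $a_{\hat f}(j)\le16\varepsilon/\beta=\tau/2$. The leaf with the largest profile is therefore $J$.

Lemma 7 now gives $\Pr[B_{\hat f}]\ge2/3-1/6=1/2$. If the learner has size $s$, a union bound and Lemma 6 give $2^{s+1}(2Q)^{-k}\ge1/2$. Thus $s\ge k\log Q$. ∎

*Proof of Lemma 6.* Suppose $a=a_f$ is spread. Let $A$ be the set of nodes $u$ such that $a\ge\tau$ along the whole path from the root to $u$. It contains the root and no leaf. It has $|A|+1$ children outside $A$, each with profile below $\tau$. Adding the first constraint of (3) to the second constraint for all $u\in A$ gives
$$1\le(|A|+1)(\tau+\xi).$$
Hence $|A|\ge R$.

Every marker owned by a node of $A$ has profile at least $\tau-\xi>\xi$. So $W'=\{w\in W:a(w)>\xi\}$ has size at least $(1-1/\lambda)|W|$. By the last constraint of (3),
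$$\frac1{|W'|}\sum_{w\in W'}(a(w)+\varepsilon)\le2(\gamma+\xi)+\varepsilon\le3\gamma=\frac1{16Q}.\tag{4}$$

Condition on a typical $\sigma$. The anchors are independent, and $f$ equals $1$ on an anchor of type $w$ with probability at most $a(w)+\varepsilon$. Also $m|W|\ge(1-2/\lambda)k$, so $m|W'|\ge(1-3/\lambda)k$. By the AM–GM inequality and (4), $f=1$ on all anchors with types in $W'$ with probability at most
$$\prod_{w\in W'}(a(w)+\varepsilon)^m\le(16Q)^{-(1-3/\lambda)k}\le(2Q)^{-k}.$$
The last step uses $16Q\le2^\lambda$. Adding (2) proves the first claim.

If $f$ is constant on types, every $\sigma$ is typical for it. Its profile is $\{0,1\}$-valued, so by (4) it cannot be spread. ∎

*Proof of Lemma 7.* Fix $\omega$. In the *null* instance, the labels in every $\mathcal C_j$ have mean $0$. Planting $\theta$ in $\mathcal L_j$ multiplies the likelihood of a sample with position $t$ and label $y$ by $1+\beta y\theta_t$, and leaves other samples unaffected. Compare $n_0$ samples from $\mathcal L_j$ under a random $\theta$ with $n_0$ null samples. Their $\chi^2$-divergence is
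$$\mathbb E_{\theta,\theta'}\Big(1+\frac{\beta^2\langle\theta,\theta'\rangle}{4\ell}\Big)^{n_0}-1\le2^{-d'}e^{d'/4}+e^{1/400}-1\le0.01,$$
so their total variation distance is at most $0.05$.

Let $E_j$ be the event that the algorithm draws at most $n_0$ samples from $\mathcal L_j$ and does not guess $j$. It depends on $\mathcal L_j$ only through the first $n_0$ samples. Therefore $\Pr[E_j\mid J=j]\ge\Pr_{\rm null}[E_j]-0.05$.

In any run, at most $M/100$ leaves receive more than $n_0$ samples, and only one leaf is guessed. The average of $\Pr_{\rm null}[E_j]$ over $j$ is thus at least $1-1/100-1/M$. The guess is correct with probability at most $0.07$. ∎

The proof has two further consequences. First, $B_{\hat f}$ has probability at least $1/2$ under the joint law of $(\hat f,\omega)$, and at most $2(2Q)^{-k}$ under the product of its marginals. Data processing for relative entropy gives
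$$I(\hat f;\omega)\ge\tfrac12\big(k\log(2Q)-1\big)-1\ge\tfrac k2\log Q,$$
although the error of no hypothesis depends on $\omega$.

Second, Larsen et al. (2024, Section 3.2) propose handling infinite domains by merging points on which the hypotheses in $F$ agree. In our instance, any classifier that sees $x$ only through $(h(x))_{h\in\mathcal H}$ is constant on types. By the second claim of Lemma 6, a learner restricted to such classifiers cannot succeed within the sample budget of Theorem 1, whatever its size. So the proposal cannot be sample-efficient if merged points must share a prediction.

### 2.1 Efficient learners

*Proof of Theorem 4(b).* Take a 3-CNF formula with at most $n$ variables and at most $n$ clauses. The types are $\bot$ and the variables. Let $\mathcal H$ consist of all plain classifiers, so that $d\le n$ and empirical risk minimization is a majority vote within each type.

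For each clause, include the constraint $(1-l_1-l_2-l_3)/2\le0$, where each literal $l_i$ is $a(v)$ or $1-a(v)$. Add $m=\lfloor k/n\rfloor-1$ random probes for each variable, and pad to $k$ distributions. Take $k=n^C$, with $C$ large enough that the learner's descriptions have at most $m/4$ bits for large $n$. Take $U=O(k)$ such that (2) is at most $2^{-m}$. This instance can be written down in randomized polynomial time.

Run the learner and compute $a_{\hat f}$ by evaluating $\hat f$ everywhere. Set $v$ to true if $a_{\hat f}(v)>1/2$, and accept if this assignment satisfies the formula. Unsatisfiable formulas are never accepted.

If the formula is satisfiable, then $\mathrm{OPT}\le1/4$. Consider a fixed $f$ with $\xi<a_f(v)\le3/4$ for some variable $v$. Given a typical $\sigma$, it equals $1$ on all anchors of type $v$ with probability at most $0.751^m\le2^{-0.4m}$. Take a union bound over the at most $2^{m/4+1}$ descriptions and apply Lemma 5. With probability at least $2/3-o(1)$:

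- every variable has $a_{\hat f}(v)\le\xi$ or $a_{\hat f}(v)>3/4$;
- every clause has $l_1+l_2+l_3\ge1-2\xi>0.9$.

Each clause then has a literal of value above $0.3$, hence above $3/4$, and we accept. This would put 3-SAT in $\mathsf{BPP}$. ∎

## 3 Succinct deterministic multi-distribution learner

Put $b_i(x)=\mathcal D_i(x,1)-\mathcal D_i(x,-1)$. A predictor that outputs $1$ with probability $a(x)$ has error
$$\tfrac12\big(1-\langle b_i,2a-1\rangle\big)\tag{5}$$
on $\mathcal D_i$. Label consistency provides a function $y^*:\mathcal X\to\{-1,1\}$ with $b_i(x)y^*(x)\ge0$ for all $i$ and $x$. This is the only consequence of label consistency that we use.

Suppose $a$ takes values in multiples of $1/q$, and round it independently at each point. On one distribution, the error does not increase with probability $\Omega(1/q)$. This is far too small for a union bound. However, all $k$ of these events are helped by moving predictions toward $y^*$, so they are positively correlated. One seed in $O(q)^k$ therefore works for all distributions, and we store its index in a fixed list.

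The learner does not know the $b_i$, and searching exponentially many seeds could overfit its estimates. We avoid this by *under*estimating every $|b_i(x)|$. The unestimated part is then also helped by moves toward $y^*$, so selecting a seed can only improve it.

For a seed $\rho\in[q]^{\mathcal X}$, let $f_{a,\rho}(x)=1$ if $\rho(x)\le qa(x)$, and $-1$ otherwise. The list $\rho_1,\dots,\rho_K$ comes from Lemma 10 below.

> **Algorithm 1:** SuccinctRounding$(\mathcal P,F,q,\varepsilon,\delta)$
>
> 1. Let $a(x)$ be $\Pr_{h\sim F}[h(x)=1]$, rounded to the nearest multiple of $1/q$. Put $\bar f=2a-1$.
> 2. Compute the estimates $\hat b_1,\dots,\hat b_k$ of Lemma 8 with $\eta=\varepsilon/\sqrt{2\ln(32k/\delta)}$.
> 3. Let $E=\{f\in\{-1,1\}^{\mathcal X}:\langle\hat b_i,f-\bar f\rangle\ge0\text{ for all }i\}$.
> 4. Choose $j$ uniformly among the indices with $f_{a,\rho_j}\in E$. If there are none, take $j=1$.
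> 5. Return $f_{a,\rho_j}$, represented by $(F,j)$.

**Analysis.** Let $\mu_a$ be the law of $f_{a,\rho}$ for a uniformly random seed. It is a product measure with mean $\bar f$. Let $\nu_a$ be the law of $f_{a,\rho}$ for a uniformly random seed from the list. We need three lemmas.

**Lemma 8.** *For $\eta\in(0,1)$, from $n=O(\log(k/(\eta\delta))/\eta^2)$ samples per distribution one can efficiently compute vectors $\hat b_i$, supported on the samples, with the following property. With probability $1-\delta/2$, every $\hat b_i(x)$ lies between $0$ and $b_i(x)$, and $\|b_i-\hat b_i\|_2\le\eta$ for every $i$.*

**Lemma 9.** *Assume the conclusion of Lemma 8 in Algorithm 1, and let $G_i=\{f:\langle b_i-\hat b_i,f-\bar f\rangle<-\varepsilon\}$. Then*
$$\mu_a(E)\ge(8q)^{-k},\qquad\mu_a(E\cap G_i)\le\frac{\delta}{32k}\,\mu_a(E).$$

**Lemma 10.** *Let $p=(8q)^{-k}\delta/(32k)$. There is a list of $K$ seeds, depending only on $\mathcal X,k,q,\delta$, with $\log K=k\log(8q)+O(\log(kq|\mathcal X|/\delta))$, such that*
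$$\mu_a(S)/2-p\le\nu_a(S)\le2\mu_a(S)+p$$
*for every $a:\mathcal X\to\{0,1/q,\dots,1\}$ and every intersection $S$ of at most $k+1$ halfspaces of $\{-1,1\}^{\mathcal X}$.*

*Proof of Theorem 2.* Assume the conclusion of Lemma 8. Lemmas 9 and 10 give
$$\nu_a(E)\ge\frac{\mu_a(E)}4,\qquad\nu_a(E\cap G_i)\le\frac{3\delta}{32k}\,\mu_a(E).$$
So the output $f$ lies in $E$, and it lies in some $G_i$ with probability at most $3\delta/8$. Otherwise $\langle b_i,f-\bar f\rangle\ge-\varepsilon$ for all $i$, and by (5) the error of $f$ exceeds that of $a$ by at most $\varepsilon/2$.

Step 1 changes each error by at most $1/(2q)$. It changes nothing when $F$ is a uniform mixture of $q$ classifiers. The sample and size bounds follow from Lemmas 8 and 10.

For (a), take $F$ from Theorem 1 and Algorithm 1 of Zhang et al. (2024), with accuracy $\varepsilon/4$, and take $q=\lceil2/\varepsilon\rceil$. As recalled in the introduction, this uses $\tilde O((d+k)/\varepsilon^2)$ samples, and $F$ is uniform over $O(\log(k/\delta)/\varepsilon^2)$ hypotheses. For (b), take $F$ from Lemma 11 below, with $\varepsilon/12$ in place of $\varepsilon$. In both cases, split $\delta$ between the two stages. ∎

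*Proof of Lemma 8.* Let $l=\lceil\log(16kn/\delta)\rceil$. Fix $i$ and $x$. Write $p$ for the probability of $x$ under $\mathcal D_i$, and $b$ for $b_i(x)$. Let $\tilde p$ and $\tilde b$ be their empirical versions. Let $\Delta$ be $2\sqrt{\tilde pl/n}+6l/n$, rounded up to a multiple of $1/n$, and define
$$\hat b=\operatorname{sign}(\tilde b)\,(|\tilde b|-\Delta)_+.$$

At most $kn$ pairs $(i,x)$ have $p\ge1/n$. By Bernstein's inequality, except with probability $4kne^{-l}\le\delta/4$, all of them satisfy
$$|\tilde b-b|,\ |\tilde p-p|\le\sqrt{2pl/n}+2l/n.$$
This implies $p\le2\tilde p+6l/n$ and $\tilde p\le2p+3l/n$. Hence $|\tilde b-b|\le\Delta=O(\sqrt{pl/n}+l/n)$. So $\hat b$ lies between $0$ and $b$, and $|b-\hat b|\le\min\{p,2\Delta\}=O(\sqrt{pl/n})$.

A point with $p<1/n$ is sampled $l$ or more times with probability at most $(np)^l/l!\le np\,2^{1-l}$. These probabilities sum to at most $\delta/8$ over all $i$ and $x$. If none of these events occurs, all such points have $\hat b=0$ and $|b-\hat b|\le p\le\sqrt{p/n}$.

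Summing over $x$ gives $\|b_i-\hat b_i\|_2^2=O(l/n)$. ∎

*Proof of Lemma 9.* We first use the fourth moment method (Berger, 1997). Under $\mu_a$, the variable $Y=\langle\hat b_i,f-\bar f\rangle$ is a sum of independent centered terms $Y_x$. Each nonzero term has $a(x)(1-a(x))\ge1/(2q)$, and so $\mathbb EY_x^4\le2q(\mathbb EY_x^2)^2$. Since $2q\ge3$, it follows that $\mathbb EY^4\le2q(\mathbb EY^2)^2$. Unless $Y$ vanishes identically, Hölder's inequality and Cauchy–Schwarz give
$$\frac{\mathbb EY^2}{2q}\le\frac{(\mathbb EY^2)^3}{\mathbb EY^4}\le(\mathbb E|Y|)^2=4(\mathbb EY_+)^2\le4\,\mathbb EY^2\,\Pr[Y>0].$$
In either case, $\Pr[Y\ge0]\ge1/(8q)$.

Harris' inequality (Harris, 1960) states that under a product measure on a cube, two increasing events are nonnegatively correlated. Equivalently, an increasing and a decreasing event are nonpositively correlated. Use the coordinates $y^*(x)f(x)$. Since $\hat b_i(x)y^*(x)\ge0$, each of the $k$ events defining $E$ is increasing. Hence $\mu_a(E)\ge(8q)^{-k}$.

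Since $(b_i(x)-\hat b_i(x))y^*(x)\ge0$, the event $G_i$ is decreasing. Thus $\mu_a(E\cap G_i)\le\mu_a(E)\mu_a(G_i)$. Finally, Hoeffding's inequality gives $\mu_a(G_i)\le e^{-\varepsilon^2/(2\eta^2)}=\delta/(32k)$. ∎

*Proof of Lemma 10.* As in Newman (1991), we draw the seeds independently. For fixed $a$ and $S$, Chernoff bounds give failure probability at most $2e^{-Kp/4}$. By the Sauer–Shelah lemma, the cube has at most $2^{(|\mathcal X|+1)^2}$ halfspaces. So there are at most $(q+1)^{|\mathcal X|}2^{(k+1)(|\mathcal X|+1)^2}$ pairs $(a,S)$. A union bound shows that $K=O(k|\mathcal X|^2\log(q)/p)$ suffices. ∎

### 3.1 Trading samples for storage

Extra samples help because they let us learn a mixture with fewer components. The following auxiliary lemma combines doubling in the style of Clarkson (1995) with the sample reuse of Zhang et al. (2024). It does not need label consistency.

**Lemma 11.** *For $q\le1/\varepsilon$, using $\tilde O((d+k)/\varepsilon^2+dk/(q\varepsilon)^2)$ samples, one can find with probability $1-\delta$ hypotheses $h_1,\dots,h_q\in\mathcal H$ such that $\frac1q\sum_t\operatorname{er}_{\mathcal D_i}(h_t)\le\mathrm{OPT}+6\varepsilon$ for all $i$.*

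*Proof.* For a large constant $C$, set
$$L=\lceil C\log(kd/(\varepsilon\delta))\rceil,\quad\alpha=q\varepsilon/L,\quad n_0=\lceil(d+L)/\alpha^2\rceil,\quad B=d+L+k\ln(3L+3).$$
Each distribution has a stream of training samples. Let $e_{i,n}(h)$ be the empirical error on the first $n$ samples of stream $i$. Start with sizes $n_i=n_0$ and counters $c_i=0$. In round $t=1,\dots,q$, do the following.

1. Choose $h_t\in\mathcal H$ and $\tau_t\in[0,1]$, with $\tau_t$ as small as possible, subject to
$$\max_ie_{i,n_0}(h_t)\le\tau_t+\alpha,\qquad\sum_in_i\big(e_{i,n_i}(h_t)-\tau_t\big)_+^2\le B.$$
2. For each $i$, form the empirical estimate $\hat z_{it}$ of $z_{it}=\operatorname{er}_{\mathcal D_i}(h_t)-\tau_t$ from $\lceil qL/\alpha^2\rceil$ fresh samples. Add $\hat z_{it}-\varepsilon$ to $c_i$.
3. For each $i$ with $c_i\ge2\alpha$, reset $c_i$ to $0$ and double $n_i$, up to a cap of $2^Ln_0$. This completes an *epoch* of $i$.

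With probability $1-\delta$, the following three statements hold.

- We have $|e_{i,n_0}(h)-\operatorname{er}_{\mathcal D_i}(h)|\le\alpha$ for all $i$ and $h$. This is Hoeffding's inequality.
- We have $\sum_in_i(e_{i,n_i}(h)-\operatorname{er}_{\mathcal D_i}(h))^2\le B$ for all $h$ and all $(L+1)^k$ possible size vectors. Indeed, the summands are independent, and by Hoeffding's tail bound the exponential of each has mean at most $3$. The failure probability is at most $2^d(L+1)^k3^ke^{-B}\le e^{-L}$.
- We have $|\sum_{t\in I}(\hat z_{it}-z_{it})|\le\alpha$ for all $i$ and all intervals $I\subseteq[q]$. By Azuma–Hoeffding, this fails with probability at most $2kq^2e^{-2L}$.

Assume all three. An optimal hypothesis together with the value $\mathrm{OPT}$ is feasible in step 1, so $\tau_t\le\mathrm{OPT}$. Also, in every round,
$$z_{it}\le2\alpha,\qquad\sum_in_i(z_{it})_+^2\le4B.$$

A completed epoch $I$ of $i$ has $\sum_{t\in I}(z_{it}-\varepsilon)\ge\alpha$. Since $z-\varepsilon\le z_+^2/(4\varepsilon)$, the increase of $n_i$ at its end is at most $\sum_{t\in I}n_i(z_{it})_+^2/(4\varepsilon\alpha)$. The total increase of all sizes is therefore at most
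$$\frac{qB}{\varepsilon\alpha}=\frac{BL}{\varepsilon^2}.$$
Adding $kn_0$ and the samples of step 2 gives the claimed sample bound.

For large $C$ we have $BL/\varepsilon^2<2^{L-2}$. So the cap is never reached, and each $i$ has at most $L$ epochs, including an unfinished one. Before the last round of an epoch, the counter is below $2\alpha$. Every epoch thus has $\sum_{t\in I}(z_{it}-\varepsilon)\le2\alpha+\alpha+2\alpha$. Hence $\sum_tz_{it}\le q\varepsilon+5L\alpha=6q\varepsilon$. ∎

### 3.2 Reducing the running time

We now prove Theorem 4(a). We round one binary digit at a time, as in Lovász, Spencer and Vesztergombi (1986). At each digit, we bias the rounding toward $y^*$ by just enough to offset its fluctuations. The vector of biases has squared norm $\tilde O(k)$, so a linear sketch with $\tilde O(k)$ rows represents it well enough. We use the following special case of a result of Clarkson and Woodruff (2009).

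**Theorem 12** (Clarkson and Woodruff). *There is a constant $C$ such that the following holds. Let $\Pi$ have $m\ge Cr/\zeta^2$ rows of uniform signs, with $Cr$-wise independent entries. For fixed vectors $v$ and $w$, with probability at least $1-2^{-r}$,*
$$|\langle v,\Pi^\top\Pi w/m-w\rangle|\le\zeta\|v\|_2\|w\|_2.$$

*Proof of Theorem 4(a).* Let $r=\Theta(\log(k|\mathcal X|/(\varepsilon\delta)))$ be a sufficiently large even integer. If $s(x)$ are $r$-wise independent signs with arbitrary means, then $\langle v,s-\mathbb Es\rangle$ has the same $r$-th moment as under full independence. By the sub-Gaussian moment bound and Markov's inequality, there is a constant $C_1$ such that
$$|\langle v,s-\mathbb Es\rangle|\le C_1\sqrt r\,\|v\|_2\quad\text{with probability }1-2^{-r}.\tag{6}$$
Put $\kappa=C_1\sqrt r+1/4$ and $\Lambda=2+\kappa^2/2$. Apply Lemma 8 once, with $\eta=\varepsilon/(2\kappa)$, and assume its conclusion.

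*One digit.* For a set $A\subseteq\mathcal X$, we construct signs $s$ with
$$\sum_{x\in A}b_i(x)s(x)\ge-\varepsilon/2\quad\text{for all }i.\tag{7}$$
Let $u_i$ be the restriction of $\hat b_i$ to $A$, and let $P=\Theta(kn)$ be a power of two with $P\ge kn$. Let $|w(x)|$ be $\max_i\Lambda|u_i(x)|/\|u_i\|_2$, rounded up to a multiple of $1/P$, where zero vectors contribute $0$. Give $w(x)$ the common sign of the nonzero $u_i(x)$, which is $y^*(x)$. Then $w$ has at most $kn$ nonzero entries, and $\|w\|_2\le\Lambda\sqrt k+1$.

Apply Theorem 12 with $\zeta=1/(4\Lambda\sqrt k+4)$ and with $m=\tilde O(k)$ a power of two. Put $\tilde w=\Pi^\top\Pi w/m$. For each fixed $v$,
$$|\langle v,\tilde w-w\rangle|\le\|v\|_2/4\quad\text{with probability }1-2^{-r}.\tag{8}$$
Use a fresh $r$-wise independent hash function into $[2Pm]$ to generate signs $s(x)$ whose means are $\tilde w(x)$, clipped to $[-1,1]$. We store only $\Pi w$ and the two seeds. With polynomial hash functions over a binary field, this takes $\tilde O(k)$ bits, and $s(x)$ can be evaluated in $\tilde O(k)$ time.

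To prove (7), assume (8) for all coordinate vectors, so that $\|\tilde w-w\|_\infty\le1/4$. Fix $i$ and drop it from the notation. Split $A$ into $H=\{|w|\ge2\}$ and $T=A\setminus H$, and use subscripts for restrictions.

- On $H$, we have $s=y^*$ with certainty.
- Where $1/2<|w|<2$, we have $y^*\mathbb Es\ge\min\{1,|w|-1/4\}\ge|w|/2$.
- Where $|w|\le1/2$, we have $\mathbb Es=\tilde w$. We apply (8) to the restriction of $b$ to this part of $A$.

Combining these with (6) for $b_T$ gives
$$\sum_{x\in A}b(x)s(x)\ge\|b_H\|_1+\frac12\sum_{x\in T}|b(x)w(x)|-\kappa\|b_T\|_2.$$
If $u\ne0$, then since $|b|\ge|u|$ pointwise, the first two terms sum to at least
$$\frac{\|u_H\|_2^2+(\Lambda/2)\|u_T\|_2^2}{\|u\|_2}=\|u\|_2+\frac{\kappa^2\|u_T\|_2^2}{4\|u\|_2}\ge\kappa\|u_T\|_2.$$
The same lower bound is trivial if $u=0$. As $\|b_T\|_2\le\|u_T\|_2+\eta$, this proves (7). The failure probability is at most $(|\mathcal X|+2k)2^{-r}$.

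*All digits.* Let $D=\lceil\log(1/\varepsilon)\rceil$. Round $\Pr_{h\sim F}[h(x)=1]$ to the nearest multiple $a(x)$ of $2^{-D}$, which changes each error by at most $\varepsilon/2$. For $j=D,\dots,1$, let $A=\{x:2^ja(x)\text{ is odd}\}$. Construct $s$ as above with fresh seeds, and add $2^{-j}s(x)$ to $a(x)$ for $x\in A$.

After this step, $a$ is a multiple of $2^{-j+1}$ and still lies in $[0,1]$. By (5) and (7), each error has grown by at most $2^{-j}\varepsilon/2$. At the end, $a$ is $\{0,1\}$-valued and each error has grown by at most $\varepsilon$ in total. Our choice of $r$ makes the failure probability over all digits at most $\delta/2$.

Training needs $a$ only on sampled points. A prediction makes one oracle call and replays the $D$ steps. ∎

## References

- B. Berger. The fourth moment method. *SIAM J. Comput.*, 1997.
- A. Blum, N. Haghtalab, A. Procaccia and M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.
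- G. Brown, M. Bun, V. Feldman, A. Smith and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.
- J. Chen, Q. Zhang and Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. *NeurIPS*, 2018.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.
- A. Cotter, M. Gupta and H. Narasimhan. On making stochastic classifiers deterministic. *NeurIPS*, 2019.
- V. Feldman, G. Kornowski and X. Lyu. Trade-offs in data memorization via strong data processing inequalities. *COLT*, 2025.
- N. Haghtalab, M. Jordan and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.
- T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.
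- K. G. Larsen, O. Montasser and N. Zhivotovskiy. Derandomizing multi-distribution learning. arXiv:2409.17567, 2024.
- L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
- J. Lu, G. Noarov and A. Roth. Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305, 2026.
- I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 1991.
- H. Nguyen and L. Zakynthinou. Improved algorithms for collaborative PAC learning. *NeurIPS*, 2018.
- G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
- B. Peng. The sample complexity of multi-distribution learning. *COLT*, 2024.
- Z. Zhang, W. Zhan, Y. Chen, S. Du and J. Lee. Optimal multi-distribution learning. *COLT*, 2024. arXiv:2312.05134.
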